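\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\def\be{\beta}\def\la{\lambda}\def\ka{\kappa}\def\si{\sigma}\def\ep{\varepsilon}
\def\LS{\hat\beta^{LS}}\def\bp{\bar\psi}\def\dd{\,{\rm d}}
\def\Bias{{\rm Bias}}\def\MSE{{\rm MSE}}\def\Nc{{\cal N}}
\begin{document}
\title{Sharp reduction of bias and mean square error in a linear regression model with measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies exact improvement of slope estimators in a functional measurement error model with $p+1$ units and replicated measurements.
Tsukuma (2018) gave one sufficient condition for reducing the bias and another for reducing the mean square error (MSE), and left open whether both can be reduced together.
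We enlarge his bias bound to a maximal one and replace his MSE condition with a weaker integral condition.
For his bias-reduced estimators, the latter raises the MSE gain from an exponentially small order to the best possible polynomial order.
We then settle the open problem.
No estimator of any form improves on least squares in both criteria at all parameter values, but such an improvement exists once an arbitrarily small neighborhood of zero is excluded for the standardized slope.
Within Tsukuma's class it exists if and only if the reciprocal of the squared standardized slope is bounded by a constant less than $p-5$.

\medskip\noindent
{\it AMS 2020 subject classifications:} Primary 62F10; secondary 62C15, 62J07.

\smallskip\noindent
{\it Key words and phrases:} Attenuation, bias correction, calibration, control problem, domination, errors-in-variables model, shrinkage estimator.
\end{abstract}

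\section{Introduction}

When a regressor is observed with error, the least squares (LS) estimator of its slope is pulled toward zero.
Many corrections are available; see Fuller (1987), Stefanski (1985) and Guo and Ghosh (2012).
Their justification is mostly asymptotic.
For instance, Fuller (1987, Section 2.5) showed by expansions that a corrected estimator benefits from some additional shrinkage.
Much less is known about comparisons that hold exactly at every parameter value.

We work with independent observations
\begin{equation}\label{model}
Y_i\sim\Nc(\alpha_0+\be\gamma_i,\tau^2),\qquad X_{ij}\sim\Nc(\gamma_i,\si_x^2),
\end{equation}
for $i=1,\ldots,n$ and $j=1,\ldots,r$, where all parameters, including the $\gamma_i$, are unknown constants.
Put $p=n-1$, $m=n(r-1)$ and $\si^2=\si_x^2/r$, and assume throughout that $p\ge3$ and $r\ge2$, so that $m\ge4$.
The comparisons below are governed by
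$$
\la=\frac1{2\si^2}\sum_{i=1}^n(\gamma_i-\bar\gamma)^2>0\qquad\text{and}\qquad\ka=\frac{\tau^2}{\be^2\si^2}.
$$

The closest earlier work is Tsukuma (2018), who multiplied the LS estimator by a function of the ratio of the between-unit and within-unit sums of squares.
His Theorem 3.1 gives, for $p\ge5$, a polynomial bound on the multiplier under which the bias is reduced.
His Theorem 4.1 gives pointwise inequalities under which the MSE is reduced.
The first result expands the estimator and the second shrinks it, and his Section 6 records simultaneous reduction as an open problem.

Related questions arise in three other areas.
In linear calibration, Kubokawa and Robert (1994) dominated the counterpart of the LS estimator.
In the control problem with known variance, Berger, Berliner and Zaman (1982) found that the constant $p-5$ marks the boundary of admissibility, and Berliner (1983) compared risks through differential inequalities.
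In instrumental variables regression, exact bias was studied by Harding, Hausman and Palmer (2015), Andrews and Armstrong (2017) and Spiess (2017), while Andrews and Mikusheva (2026) dominated two-stage least squares by tapering it.

Section \ref{sec2} collects the moment formulas we need.
Section \ref{sec3} extends Tsukuma's bias theorem to all $p\ge3$, with a strictly larger bound that cannot be enlarged again.
Section \ref{sec4} generalizes his MSE theorem.
For the usual corrected estimators his theorem can only give gains exponentially small in $\la$, whereas ours gives exact domination with a gain of order $\la^{-2}$ and an optimal coefficient of $\be^2$.
Section \ref{sec5} solves the simultaneous problem, both among all estimators and within his class.
Section \ref{sec6} contains remarks.

\section{Canonical form of the problem}\label{sec2}
\subsection{Reparametrized model}

As in Tsukuma (2018, Section 2.1), an orthogonal transformation of \eqref{model} produces independent statistics
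$$
Z\sim\Nc_p(\be\xi,\tau^2I_p),\qquad U\sim\Nc_p(\xi,\si^2I_p),\qquad S\sim\si^2\chi^2_m,
$$
with $\la=\|\xi\|^2/(2\si^2)$.
Apart from $(Z,U)$, the data consist of the within-unit contrasts, which determine $S$, and the two grand means, whose expectations are free nuisance parameters.
These are independent of $(Z,U)$.
Write $W=\|U\|^2$ and $V=W/(W+S)$.
The LS estimator is $\LS=U^tZ/W$.

\subsection{A class of estimators}

Tsukuma's class consists of the estimators
\begin{equation}\label{class}
\hat\be_\psi=\psi(V)\LS,
\end{equation}
where $\psi$ is measurable on $(0,1)$.
Let
$$
q=\frac{p-2}2,\qquad N=p+m-2,\qquad\nu(v)=v^{q-1}(1-v)^{m/2-1}.
$$
His bias-reduced estimators $\hat\be^{BR}_\ell$, for integers $0\le\ell<q$, have the multipliers
$$
\psi^{BR}_\ell(v)=1+\sum_{j=1}^\ell\frac{(p-2)(p-4)\cdots(p-2j)}{m(m+2)\cdots(m+2j-2)}\Big(\frac{1-v}v\Big)^j.
$$
Let $\Psi$ be the set of $\psi$ with $\int_0^1\psi^2\nu<\infty$.
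We say that $\psi$ has {\it index} $a$ if $\psi(v)=1+a(1-v)+o(1-v)$ as $v\to1$.

\subsection{Auxiliary lemmas}

Let $K$ be a Poisson variable with mean $\la$.
For $k=0,1,\ldots$, define
$$
\mu_k(h)=d_k\int_0^1h(v)v^k\nu(v)\dd v,\qquad d_k=\frac{\Gamma(N/2+k)}{2\Gamma(p/2+k)\Gamma(m/2)}.
$$
Equivalently, $\mu_k(h)=E[h(V_k)/W_k]$, where $W_k\sim\chi^2_{p+2k}$ and $S_0\sim\chi^2_m$ are independent and $V_k=W_k/(W_k+S_0)$.
Direct calculation gives
\begin{equation}\label{mu}
\begin{gathered}
\mu_{k+1}(h)=\frac{N+2k}{p+2k}\,\mu_k(vh),\qquad\mu_k(1)=\frac1{p+2k-2},\\
\mu_k(1-v)=\frac{m\,\mu_k(1)}{N+2k},\qquad\mu_k((1-v)^2)=\frac{(m+2)\,\mu_k(1-v)}{N+2k+2}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:mom}
If $\hat\be_\psi$ has a mean, then $\Bias(\hat\be_\psi;\be)=-\be B_\psi(\la)$, where $B_\psi=1-E[2K\mu_K(\psi)]$ and the term $K=0$ is read as zero.
The MSE is finite if and only if $\psi\in\Psi$, and then $\MSE(\hat\be_\psi;\be)=(\tau^2/\si^2)A_\psi(\la)+\be^2C_\psi(\la)$, where
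$$
A_\psi=E[\mu_K(\psi^2)],\qquad C_\psi=1-2E[2K\mu_K(\psi)]+E\Big[\frac{2\la(1+2K)}{p+2K}\mu_K(\psi^2)\Big].
$$
\end{lem}

\begin{proof}
Lemma 2.1 of Tsukuma (2018) states that, whenever the left sides exist,
$$
E\Big[h(V)\frac{U^t\xi}W\Big]=E\Big[\frac{2\la\,h(V_K)}{p+2K}\Big],\qquad
E\Big[h(V)\frac{(U^t\xi)^2}{W^2}\Big]=E\Big[\frac{2\la(1+2K)}{p+2K}\mu_K(h)\Big].
$$
The first quantity equals $E[2\la\mu_{K+1}(h)]=E[2K\mu_K(h)]$.
Also $E[\si^2h(V)/W]=E[\mu_K(h)]$.
It remains to use that $\LS\sim\Nc(\be U^t\xi/W,\tau^2/W)$ given $(U,S)$.
\end{proof}

In particular, the LS estimator has $B_1=E[(p-2)/(p+2K-2)]>0$.
We put
$$
R_\psi=\ka A_\psi+C_\psi,\qquad c_k=\ka+\frac{2\la(1+2k)}{p+2k},
$$
so that the MSE equals $\be^2R_\psi$ when $\be\ne0$.

\begin{lem}\label{lem:asy}
{\rm(i)} Let $h\nu$ be integrable and $h(v)/(1-v)^j\to c$ as $v\to1$.
Then $(2k)^{j+1}\mu_k(h)$ tends to $cm$ if $j=1$, and to $cm(m+2)$ if $j=2$.

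{\rm(ii)} If $j>0$ and $k^ju_k\to u$, then $\la^jE[u_K]\to u$ as $\la\to\infty$.
\end{lem}

\begin{proof}
Since $d_k$ grows polynomially, the contribution of $(0,1-\delta)$ to $\mu_k(h)$ is exponentially small for each $\delta>0$.
Thus (i) follows from \eqref{mu}.
Part (ii) holds because $u_k$ is bounded and $\Pr(|K/\la-1|>\delta)$ is exponentially small.
\end{proof}

\begin{lem}\label{lem:sph}
The average of $e^{\xi^tx}$ over the sphere $\|\xi\|^2=2\la$ is
$$
\Lambda(\la,x)=\sum_{k=0}^\infty\frac{\Gamma(p/2)}{k!\,\Gamma(p/2+k)}\Big(\frac{\la\|x\|^2}2\Big)^k,
$$
and the average of $\xi e^{\xi^tx}$ is $2\la\|x\|^{-2}x\,\partial_\la\Lambda(\la,x)$.
\end{lem}

\begin{proof}
Integrate the exponential series termwise, and then take the gradient in $x$.
\end{proof}

\section{Bias reduction}\label{sec3}

Let $\Theta$ have the ${\rm Beta}(1,m/2-1)$ distribution and put $X_v=1+\Theta(1-v)/v$.
For $0<c\le1$, define
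$$
\psi^*_c(v)=E\big[X_v^q\,1\{(1-c)X_v\le1\}\big],\qquad\psi^*=\psi^*_1.
$$
The integral \eqref{mills} below is a radial analogue of the Mills ratio, which Voinov and Nikulin (1993) and Andrews and Armstrong (2017) used to estimate the reciprocal of a positive normal mean.

\begin{lem}\label{lem:exp}
We have $\Bias(\hat\be_{\psi^*_c};\be)=-\be e^{-c\la}$.
If $c<1$, the MSE is finite.
\end{lem}

\begin{proof}
Since $\psi^*_c\le v^{-q}$, the estimator is at most $(1+S/W)^q\|Z\|W^{-1/2}$ in absolute value.
This is integrable, because the density of $W$ is $O(w^q)$ at zero.
If $c<1$, then $\psi_c^*$ is bounded and belongs to $\Psi$.

Writing out the density of $X_v$, we obtain
$$
\frac{\psi^*_c(V_k)}{W_k}=\frac12\int_1^{1/(1-c)}x^q\,g\big(W_k(x-1),S_0\big)\dd x,
$$
where $g(t,s)=(m-2)s^{-1}(1-t/s)^{m/2-2}1\{s>t\}$.
The substitution $s\to s+t$ gives $E[g(t,S_0)]=e^{-t/2}$.
Therefore
\begin{equation}\label{mills}
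\mu_k(\psi^*_c)=\frac12E\int_1^{1/(1-c)}x^qe^{-W_k(x-1)/2}\dd x=\frac12\int_1^{1/(1-c)}x^{-k-1}\dd x.
\end{equation}
Thus $2k\mu_k(\psi^*_c)=1-(1-c)^k$ for $k\ge1$, and Lemma \ref{lem:mom} gives $B_{\psi^*_c}=e^{-c\la}$.
\end{proof}

Theorem 3.1 of Tsukuma (2018) says that the bias is reduced if $p\ge5$ and $1\le\psi\le2\psi^{BR}_\ell-1$ for some $1\le\ell<q$.
The next theorem contains it.

\begin{thm}\label{thm:bias}
Let $p\ge3$.
\begin{enumerate}
\item[\rm(i)] $\psi^*>\psi^{BR}_\ell$ on $(0,1)$ for every integer $0\le\ell<q$.
\item[\rm(ii)] If $1\le\psi\le2\psi^*-1$, then $|\Bias(\hat\be_\psi;\be)|\le|\Bias(\LS;\be)|$ at all parameter values.
\item[\rm(iii)] The conclusion of {\rm(ii)} fails for every $\psi\ge2\psi^*-1$ that exceeds $2\psi^*-1$ on a set of positive measure.
\end{enumerate}
\end{thm}

\begin{proof}
For $\ell<q$ we have $\binom q{\ell+1}>0$, so Taylor's theorem gives $(1+x)^q>\sum_{j=0}^\ell\binom qjx^j$ for $x>0$.
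Substitute $x=\Theta(1-v)/v$ and use $E[\Theta^j]=j!\,\Gamma(m/2)/\Gamma(m/2+j)$.
This proves (i).

By Lemma \ref{lem:mom}, $B_\psi$ is affine and decreasing in $\psi$.
In case (ii) it follows that $B_1\ge B_\psi\ge2e^{-\la}-B_1>-B_1$.

In case (iii), suppose that the mean exists and let $h=\psi-2\psi^*+1$.
Then $B_\psi+B_1=2e^{-\la}-E[2K\mu_K(h)]\le2e^{-\la}\{1-\la\mu_1(h)\}$, which is negative for large $\la$.
\end{proof}

For even $p$, $\psi^*$ is the polynomial $\psi^{BR}_\ell$ at the excluded endpoint $\ell=q$.

\begin{exm}
By Tsukuma (2018, Lemmas 3.1 and 3.2), the bias of $\hat\be^{BR}_\ell$ is $-\be E[\prod_{j=1}^{\ell+1}(p-2j)/(p+2K-2j)]$.
The expectation equals $E[e^{-\la X}]$ with $X\sim{\rm Beta}(\ell+1,q-\ell)$, and $E[X]=2(\ell+1)/p\le1-1/p$.
By Jensen's inequality, the single estimator $\hat\be_{\psi^*_c}$ with $c=1-1/p$ has a strictly smaller absolute bias than every $\hat\be^{BR}_\ell$ whenever $\be\ne0$.
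Its MSE is finite, while that of $\hat\be^{BR}_\ell$ is infinite for $\ell\ge(p-2)/4$.
\end{exm}

\section{MSE reduction}\label{sec4}
\subsection{Preliminaries}

For $\psi,\bp\in\Psi$, write $y=\psi-v$, $\bar y=\bp-v$, $\Omega=\bar y^2-y^2$ and
\begin{equation}\label{Delta}
\Delta=\psi^2-\bp^2-2Nv(\psi-\bp)=2(N-1)v(\bar y-y)-\Omega.
\end{equation}
Theorem 4.1 of Tsukuma (2018) states that $\hat\be_\psi$ has no larger MSE than $\hat\be_{\bp}$ if
\begin{equation}\label{old}
\psi^2\le\bp^2\quad\text{and}\quad\Delta\le0\quad\text{on }(0,1).
\end{equation}
Since $\Delta=(\psi-\bp)(\psi+\bp-2Nv)$, condition \eqref{old} forces $\psi(v)=\bp(v)$ wherever $0<\bp(v)\le Nv$.
If $\bp$ has an index, this includes a neighborhood of $v=1$, and by Lemma \ref{lem:mom} the gain is exponentially small in $\la$.
A larger gain requires changing $\bp$ near $v=1$.
Define
$$
a_\ka=\frac{p-5-\ka}{m+2},\qquad\text{so that}\qquad(m+2)(1+a_\ka)=N-1-\ka.
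$$

\begin{lem}\label{lem:diff}
For $\psi,\bp\in\Psi$,
\begin{equation}\label{diff}
C_\psi-C_{\bp}=E\Big[\frac{2\la}{p+2K}\mu_K(\Delta-2K\Omega)\Big].
\end{equation}
If $\psi$ and $\bp$ have indices $a$ and $\bar a$, then, as $\la\to\infty$ with $\ka\ge0$ fixed,
\begin{align*}
(2\la)^2(A_{\bp}-A_\psi)&\to2m(\bar a-a),\\
(2\la)^2(R_{\bp}-R_\psi)&\to m(m+2)\{(\bar a-a_\ka)^2-(a-a_\ka)^2\}.
\end{align*}
\end{lem}

\begin{proof}
By \eqref{mu}, $E[2K\mu_K(\psi)]=E[2\la(N+2K)\mu_K(v\psi)/(p+2K)]$.
Inserting this in $C_\psi$ gives \eqref{diff}.
As $v\to1$,
$$
\frac{\bp^2-\psi^2}{1-v}\to2(\bar a-a),\quad\frac\Delta{1-v}\to2(N-1)(\bar a-a),\quad\frac\Omega{(1-v)^2}\to(1+\bar a)^2-(1+a)^2.
$$
The limits now follow from Lemma \ref{lem:asy}.
\end{proof}

\subsection{Main results and an example}

\begin{thm}\label{thm:mse}
Let $\psi,\bp\in\Psi$.
Suppose that, for all $v\in(0,1)$,
\begin{equation}\label{new}
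\int_v^1(\psi^2-\bp^2)\nu\le0\qquad\text{and}\qquad\int_v^1\Delta\nu\le2v\nu(v)\Omega(v).
\end{equation}
Then $\MSE(\hat\be_\psi;\be)\le\MSE(\hat\be_{\bp};\be)$ at all parameter values.
Moreover, \eqref{old} implies \eqref{new}.
\end{thm}

\begin{proof}
For $k\ge1$, Fubini's theorem gives $\mu_k(h)=d_k\int_0^1kv^{k-1}(\int_v^1h\nu)\dd v$.
Hence $\mu_k(\psi^2-\bp^2)\le0$ and
$$
\mu_k(\Delta-2k\Omega)=d_k\int_0^1kv^{k-1}\Big\{\int_v^1\Delta\nu-2v\nu(v)\Omega(v)\Big\}\dd v\le0.
$$
As $\nu\Omega$ is integrable, $v\nu(v)\Omega(v)\to0$ along some sequence $v\to0$.
Passing to the limit in \eqref{new} gives both inequalities for $k=0$ as well.
Thus $A_\psi\le A_{\bp}$ and $C_\psi\le C_{\bp}$.
Finally, $N\Omega=-\Delta-(N-1)(\psi^2-\bp^2)$, so \eqref{old} makes $\Omega\ge0$ and implies \eqref{new}.
\end{proof}

Condition \eqref{new} lets a gain made near $v=0$ pay for shrinkage on the rest of the interval.
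Let $\bp\in\Psi$ satisfy $\bp\ge1$ and have index $\bar a>a_0=(p-5)/(m+2)$.
Put
$$
\theta=\frac{1+a_0}{1+\bar a}\in(0,1),\qquad v_0=\frac1{4N},\qquad
\ep=\inf_{0<v<v_0}\Big\{2v\nu(v)\bar y^2(v)+\frac12\int_v^{v_0}\bar y^2\nu\Big\}.
$$
For $v_0\le v<1$, let
$$
\omega(v)=\exp\Big\{-\frac{N-1}{1+\theta}\int_{v_0}^v\frac{{\rm d}x}{\bar y(x)}\Big\},\qquad
g(v)=\frac{2(1-\theta^2)v\nu(v)\bar y^2(v)}{\omega(v)},
$$
and $\underline g(v)=\min\{\ep,\inf_{v_0\le x\le v}g(x)\}$.
Since $\bar y\ge1-v$, both $\ep$ and $\underline g$ are positive.
Define
\begin{equation}\label{psi}
\psi(v)=\begin{cases}v&\text{if }v<v_0,\\
v+\bar y(v)\{1-(1-\theta^2)\underline g(v)/g(v)\}^{1/2}&\text{if }v\ge v_0.\end{cases}
\end{equation}

\begin{thm}\label{thm:gain}
Let $\bp\in\Psi$ satisfy $\bp\ge1$ and have index $\bar a>a_0$, and let $\psi$ be given by \eqref{psi}.
Then $\MSE(\hat\be_\psi;\be)<\MSE(\hat\be_{\bp};\be)$ at all parameter values.
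As $\la\to\infty$,
$$
\MSE(\hat\be_{\bp};\be)-\MSE(\hat\be_\psi;\be)\sim\frac{m(\bar a-a_0)}{4\la^2}\Big\{\frac{2\tau^2}{\si^2}+(m+2)(\bar a-a_0)\be^2\Big\}.
$$
\end{thm}

\begin{proof}
We have $0<\psi<\bp$.
This gives $\psi\in\Psi$, the first part of \eqref{new}, and $A_\psi<A_{\bp}$.

On $[v_0,1)$ we have $\theta\bar y\le y<\bar y$ and $2v\nu\Omega=\omega\underline g$.
By \eqref{Delta}, almost everywhere on this interval,
$$
\Delta\nu\le\frac{2(N-1)v\nu\Omega}{\bar y+y}\le\frac{(N-1)\,\omega\underline g}{(1+\theta)\bar y}=-\omega'\underline g.
$$
As $\underline g$ is nonincreasing, $\int_v^1\Delta\nu\le\omega(v)\underline g(v)=2v\nu(v)\Omega(v)$ for $v\ge v_0$.
In particular, $\int_{v_0}^1\Delta\nu\le\ep$.

On $(0,v_0)$ we have $y=0$ and $4(N-1)v\le1-v\le\bar y$, so that $\Omega=\bar y^2$ and $\Delta\le-\bar y^2/2$.
By the definition of $\ep$,
$$
\int_v^1\Delta\nu\le\ep-\frac12\int_v^{v_0}\bar y^2\nu\le2v\nu(v)\Omega(v).
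$$
Theorem \ref{thm:mse} now gives the domination, which is strict because $A_\psi<A_{\bp}$.

It remains to find the index of $\psi$.
As $v\to1$, we have $\bar y\sim(1+\bar a)(1-v)$, and hence $g\sim g_0$, where $g_0(v)=2(1-\theta^2)(1+\bar a)^2(1-v)^{m/2+1}/\omega(v)$.
The function $g_0$ is locally absolutely continuous, and almost everywhere
$$
(1-v)(\log g_0)'(v)=(m+2)\Big(\frac\theta{1+\theta}-\frac12\Big)+o(1).
$$
The constant is negative, so $g_0$ eventually decreases to zero.
Since $g$ is bounded away from zero on compact subsets of $[v_0,1)$, it follows that $\underline g/g\to1$.
Thus $y/\bar y\to\theta$, and $\psi$ has index $a_0$.
Lemma \ref{lem:diff} finishes the proof.
\end{proof}

The next theorem shows that the order $\la^{-2}$, the coefficient of $\be^2$ and the condition $\bar a>a_0$ are all optimal in the class \eqref{class}.
No regularity is asked of the competitor.
The proof averages the risk against a sequence of priors, in the manner of Blyth (1951).

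\begin{thm}\label{thm:low}
Let $\bp\in\Psi$ have index $\bar a$.
For every $\psi\in\Psi$ and $\ka\ge0$,
\begin{equation}\label{low}
\liminf_{\la\to\infty}\,(2\la)^2(R_{\bp}-R_\psi)\le m(m+2)(\bar a-a_\ka)^2.
\end{equation}
If $\bar a\le a_0$ and $\hat\be_\psi$ dominates $\hat\be_{\bp}$, then for all fixed $\be$, $\si^2$ and $\tau^2$,
$$
\liminf_{\la\to\infty}\la^2\{\MSE(\hat\be_{\bp};\be)-\MSE(\hat\be_\psi;\be)\}=0.
$$
\end{thm}

\begin{proof}
Let $\psi_0(v)=v$, which has index $-1$, and put $D=R_{\psi_0}-R_\psi$.
By Lemma \ref{lem:diff} applied to $\bp$ and $\psi_0$, \eqref{low} is equivalent to
\begin{equation}\label{low2}
\liminf_{\la\to\infty}\la^2D(\la)\le\frac{m(N-1-\ka)^2}{4(m+2)}.
\end{equation}
From \eqref{diff},
$$
D=E[\mu_K(2b_Kvy-c_Ky^2)],\qquad b_k=\frac{2\la(N-1)}{p+2k}-\ka.
$$
We have $2b_kvy-c_ky^2\le b_k^2/c_k$.
Since $c_k\ge\ka+2\la/p$, we also have $E[\mu_K(1)b_K^2/c_K]=O((1+\la)^{-2})$.
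So for $1\le s<2$ the positive part is integrable against $\la^{s-1}\dd\la$, and we may interchange integrations to obtain
$$
\int_0^\infty\la^{s-1}D\dd\la=\int_0^1(2vyg_1-y^2g_2)\nu\le\int_0^1\frac{g_1^2}{g_2}\,\nu.
$$
Here $g_1$ and $g_2$ are the power series in $v$ whose $k$th coefficients are
$$
\frac{d_k\Gamma(k+s)}{k!}\Big\{\frac{2(k+s)(N-1)}{p+2k}-\ka\Big\}
\quad\text{and}\quad
\frac{d_k\Gamma(k+s)}{k!}\Big\{\frac{2(k+s)(1+2k)}{p+2k}+\ka\Big\}.
$$
Put $t=s+m/2-1$.
Then $d_k\Gamma(k+s)/k!\sim k^{t-1}/\{2\Gamma(m/2)\}$ uniformly in $s\in[1,2]$.
Comparison with $\sum_k\Gamma(k+t)v^k/k!=\Gamma(t)(1-v)^{-t}$, and with the same series for $t+1$, gives
$$
\frac{g_1^2\,\nu}{g_2}=\Big\{\frac{(N-1-\ka)^2\,\Gamma(t)}{4t\,\Gamma(m/2)}+o(1)\Big\}(1-v)^{1-s}\qquad(v\to1),
$$
uniformly in $s$.
Away from $v=1$, $g_1^2/g_2$ is uniformly bounded.
As $s\uparrow2$ we have $t\to m/2+1$, so $(2-s)\int_0^1g_1^2\nu/g_2$ tends to the right side of \eqref{low2}.
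On the other hand, $D$ is bounded on bounded intervals, and therefore
$$
\liminf_{s\uparrow2}\,(2-s)\int_0^\infty\la^{s-1}D\dd\la\ge\liminf_{\la\to\infty}\la^2D(\la).
$$
This proves \eqref{low2}.

Under domination, $A_{\bp}-A_\psi$ and $C_{\bp}-C_\psi$ are both nonnegative.
By \eqref{low}, the lower limit of $(2\la)^2$ times their sum is at most $m(m+2)(\bar a-a_\ka)^2/\min(1,\ka)$ for every $\ka>0$.
When $\bar a\le a_0$, the infimum of this bound over $\ka$ is zero.
\end{proof}

\begin{exm}
For $1\le\ell<(p-2)/4$, the multiplier $\psi^{BR}_\ell$ lies in $\Psi$ and has index $(p-2)/m>a_0$.
The estimator of Guo and Ghosh (2012) type has the multiplier
$$
\Big[1-\min\Big\{\frac{p-2}p,\ \frac{p-2}{m+2}\,\frac{1-v}v\Big\}\Big]^{-1},
$$
with index $(p-2)/(m+2)>a_0$.
Tsukuma improved each of these $\bp$ by $\max[1,\min\{\bp,2Nv-\bp\}]$, which is at least one and has the same index.
Theorem \ref{thm:gain} therefore strictly dominates all of these estimators, including his improved versions, with a gain of order $\la^{-2}$.
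For $\LS$ itself the index is zero, so such a gain is attainable in the class \eqref{class} exactly when $p=3$ or $4$.
\end{exm}

\section{Simultaneous reduction}\label{sec5}
\subsection{The whole parameter space}

The first result covers every estimator based on the data \eqref{model}, and it holds even if both variances are known.
Turning risk inequalities into a differential inequality is an idea of Hodges and Lehmann (1951).

\begin{thm}\label{thm:no}
Fix $\si^2$, $\tau^2$ and the expectations of the two grand means.
Suppose that, for every $\xi\ne0$, an estimator $\hat\be$ satisfies
\begin{enumerate}
\item[\rm(a)] $\MSE(\hat\be;0)\le\MSE(\LS;0)$, and
\item[\rm(b)] $|\Bias(\hat\be;\be)|\le|\Bias(\LS;\be)|$ for all $\be$ in some neighborhood of zero.
\end{enumerate}
Then $\hat\be=\LS$ almost surely.
\end{thm}

\begin{proof}
By rescaling, take $\si=\tau=1$.
Let $E_*$ denote expectation at $\be=0$, $\xi=0$.
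The likelihood ratio of $(\be,\xi)$ to this point is $\exp\{\xi^tU+\be\xi^tZ-(1+\be^2)\la\}$.
Put $D=\hat\be-\LS$.
Since $E_{0,\xi}[(\LS)^2]=A_1\le1$, condition (a) gives $E_{0,\xi}[D^2]\le4$.
These bounds and the Cauchy--Schwarz inequality justify the spherical averages below.
They also show that
$$
F(\la)=E_*[D\LS\Lambda(\la,U)],\qquad F_2(\la)=E_*[D^2\Lambda(\la,U)]
$$
are power series converging for every $\la$.

Condition (a) reads $E_*[(2D\LS+D^2)e^{\xi^tU}]\le0$.
Averaging over $\|\xi\|^2=2\la$ yields $2F+F_2\le0$.

The bias of $\LS$ is $-\be B_1$ with $B_1>0$.
Thus (b) implies that $E_{\be,\xi}[D]$ vanishes at $\be=0$ and is nonnegative for small $\be>0$.
It is differentiable in $\be$ because $E_{0,\xi}[D^2]<\infty$.
Differentiating at zero gives $E_*[D\,\xi^tZ\,e^{\xi^tU}]\ge0$.
By Lemma \ref{lem:sph}, the spherical average of the left side is
$$
2\la E_*\Big[D\,\frac{U^tZ}W\,\partial_\la\Lambda(\la,U)\Big]=2\la F'(\la).
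$$
So $F$ is nondecreasing, and for all $\la>0$,
$$
\frac\la pE_*[D^2W]\le F_2(\la)\le-2F(\la)\le-2F(0).
$$
Letting $\la\to\infty$ shows that $D=0$ almost surely.
\end{proof}

\subsection{Slopes bounded away from zero}

We now show that the obstruction lies entirely near $\be=0$.
The construction uses the residual sum of squares, through
$$
T=\frac{\|Z-\LS U\|^2}{S(\LS)^2}.
$$

\begin{thm}\label{thm:yes}
For every $p\ge3$ and $0<\ka_0<\infty$, there are positive constants $\ep,b,\delta,\eta$ and $\zeta\le1$, depending only on $(p,m,\ka_0)$, such that
\begin{equation}\label{SR}
\hat\be^{SR}=\Big[1+\ep\Big\{(1-V)\frac{\zeta+\eta T^2}{1+\eta T^2}-b\,1\{V<\delta\}\Big\}\Big]\LS
\end{equation}
has the following properties for all $\xi\ne0$:
\begin{align*}
|\Bias(\hat\be^{SR};\be)|&<|\Bias(\LS;\be)|&&\text{whenever }\be\ne0,\\
\MSE(\hat\be^{SR};\be)&<\MSE(\LS;\be)&&\text{whenever }\ka\le\ka_0.
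\end{align*}
If $\ka_0<p-5$, one may take $\zeta=1$, and then $\hat\be^{SR}$ belongs to the class \eqref{class}.
\end{thm}

The proof needs two lemmas.
For $\be\ne0$ and a function $\phi$ of $(V,T)$, define
$$
M(\phi)=\frac{E[\phi\LS]}\be,\qquad L(\phi)=\frac{E[\phi\LS(\LS-\be)]}{\be^2},\qquad Q(\phi)=\frac{E[(\phi\LS)^2]}{\be^2}.
$$
By scale and rotation invariance, these depend on the parameters only through $(\la,\ka)$.
The estimator $(1+\phi)\LS$ has bias $-\be\{B_1-M(\phi)\}$, and its MSE minus that of $\LS$ is $\be^2\{2L(\phi)+Q(\phi)\}$.
If $\phi$ depends on $V$ alone, then
\begin{equation}\label{MLQ}
M=E[2K\mu_K(\phi)],\qquad L=E[c_K\mu_K(\phi)]-M,\qquad Q=E[c_K\mu_K(\phi^2)].
\end{equation}

\begin{lem}\label{lem:sign}
If $\phi(V,T)$ is bounded and nonnegative, then $M(\phi)\ge0$.
\end{lem}

\begin{proof}
Take $\si=\be=1$.
The density of $(U,Z)$ is a function of $\|u\|$, $\|z\|$ and $\la$ times $\exp\{\xi^t(u+z/\tau^2)\}$.
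As $M(\phi)$ depends on $\xi$ only through $\la$, the exponential may be replaced with $\Lambda(\la,u+z/\tau^2)$.
If $u^tz>0$, this factor is larger at $(u,z)$ than at $(u,-z)$.
The map $z\to-z$ preserves $\phi$ and changes the sign of $\LS$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:L}
Let $f$ be continuously differentiable on $[0,\infty)$, with $f$ and $f'$ bounded.
Let $X\sim\chi^2_{p-1}$ and $S_0\sim\chi^2_m$ be independent, and put $T_0=(1+\ka)X/S_0$.
Then, as $\la\to\infty$, uniformly in $\ka\le\ka_0$,
$$
(2\la)^2L\big((1-V)f(T)\big)\to l_f(\ka)=E\big[S_0\{(\ka-p+5)f(T_0)-2(1+\ka)T_0f'(T_0)\}\big].
$$
\end{lem}

\begin{proof}
Take $\si=\be=1$, so that $S=S_0$.
Let $\xi=\iota/s$, where $\iota=(1,0,\ldots,0)^t$ and $s=(2\la)^{-1/2}$.
Write $U=\xi+u$ and $e=Z-U=\sqrt\ka\,z-u$, with $u$ and $z$ independent standard normal vectors.
With $x=\iota+su$,
$$
\LS=1+s\frac{x^te}{\|x\|^2},\qquad T=\frac{\|e\|^2-(x^te)^2/\|x\|^2}{S(\LS)^2}.
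$$
The quantity to be evaluated is $E[h(s)]/s$, where
$$
h(s)=\frac{Sf(T)\,\LS\,x^te}{(\|x\|^2+s^2S)\|x\|^2}.
$$
Let $\perp$ mark the last $p-1$ coordinates, and set $X=\|e_\perp\|^2/(1+\ka)$.
Then $h(0)=Sf(T_0)e_1$ has mean zero, and
$$
h'(0)=Sf(T_0)(u^te-4u_1e_1+e_1^2)-2ST_0f'(T_0)\,e_1^2\Big(1+\frac{u_\perp^te_\perp}{\|e_\perp\|^2}\Big).
$$

Consider the event $\|u\|+\|e\|\le1/(4s)$.
On it, $3/4\le\|x\|\le5/4$ and $2/3\le\LS\le4/3$ for all arguments in $[0,s]$.
Hence $|h'|$ is bounded on $[0,s]$ by a fixed polynomial in $\|u\|$, $\|z\|$ and $S$; the factor $1/S$ from differentiating $T$ cancels against $S$.
The complementary event has probability $o(s^j)$ for every $j$.
Moreover, $|\LS-1|\le\|e\|/\|U\|$ has a uniformly bounded moment of order $5/2$, since $p\ge3$.
By H\"older's inequality, the complement contributes $o(s)$ to both $E[h(s)]$ and $E[h(0)]$.
Dominated convergence along any sequence $(s_j,\ka_j)\to(0,\ka)$, $\ka\in[0,\ka_0]$, now shows that $E[h(s)]/s\to E[h'(0)]$ uniformly.

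Using $E[u\,|\,e]=-e/(1+\ka)$ and $E[e_1^2]=1+\ka$, we get
$$
E[h'(0)]=E\big[S\{(\ka+4-X)f(T_0)-2\ka T_0f'(T_0)\}\big].
$$
Integration by parts gives $E[Xf(T_0)\,|\,S]=E[(p-1)f(T_0)+2T_0f'(T_0)\,|\,S]$, and so $E[h'(0)]=l_f(\ka)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:yes}]
Let $f_\eta(t)=\eta t^2/(1+\eta t^2)$, so that $tf_\eta'=2f_\eta(1-f_\eta)$.
Since $E[X^2/S_0]<\infty$, dominated convergence gives
$$
\eta^{-1}l_{f_\eta}(\ka)\to-(3\ka+p-1)(1+\ka)^2E[X^2/S_0]\qquad(\eta\to0),
$$
uniformly on $[0,\ka_0]$.
Choose $\eta$, and then $\zeta$, so small that $f=\zeta+(1-\zeta)f_\eta$ satisfies $\sup_{\ka\le\ka_0}l_f(\ka)<0$.
If $\ka_0<p-5$, the choice $\zeta=1$ also works, since then $l_f=m(\ka-p+5)$.

Put $\phi_1=(1-V)f(T)$ and $w=(\ka+\la)/(1+\la)^3$.
By Lemma \ref{lem:sign}, $L(\phi_1)\le Q(1)\le\ka+2\la$.
Use this bound for bounded $\la$ and Lemma \ref{lem:L} for large $\la$.
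We obtain constants $\gamma,b_0>0$ such that
\begin{equation}\label{seed}
L(\phi_1)\le-2\gamma w+b_0e^{-\la}(\ka+2\la/p)\qquad(\la>0,\ \ka\le\ka_0).
\end{equation}

The last term is removed by shrinking near $V=0$.
Let $\chi=1_{(0,\delta)}/\mu_0(1_{(0,\delta)})$.
By \eqref{mu}, $\mu_0(\chi)=1$ and $0\le\mu_k(\chi)\le(N\delta)^k$.
Hence \eqref{MLQ} gives
$$
M(\chi)\le2N\delta\la e^{-(1-N\delta)\la},\qquad L(\chi)\ge e^{-\la}(\ka+2\la/p)-M(\chi).
$$
Choose $\delta<1$ so small that $b_0M(\chi)\le\gamma\la/(1+\la)^3$ for all $\la$, and that $b_0(N\delta)^k<\zeta\mu_k(1-v)$ for all $k\ge1$.
Set $\phi_0=\phi_1-b_0\chi(V)$.

By \eqref{seed}, $L(\phi_0)\le-\gamma w$ for $\ka\le\ka_0$.
Since $|\phi_0|$ is at most a constant multiple of $1-V$, \eqref{mu} and \eqref{MLQ} give $Q(\phi_0)\le\gamma'w$ for some $\gamma'$.
Thus $2L(\ep\phi_0)+Q(\ep\phi_0)<0$ if $0<\ep<2\gamma/\gamma'$.

For the bias, Lemma \ref{lem:sign} and the choice of $\delta$ give, for every $\ka$,
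$$
0<\zeta M(1-V)-b_0M(\chi)\le M(\phi_0)\le M(1-V)\le\frac m{p-2}B_1.
$$
So $0<B_1-M(\ep\phi_0)<B_1$ if also $\ep<(p-2)/m$.
The estimator $(1+\ep\phi_0)\LS$ has the form \eqref{SR}.
\end{proof}

\subsection{The threshold in Tsukuma's class}

The restriction $\ka_0<p-5$ in the last assertion of Theorem \ref{thm:yes} is necessary, and the boundary value is excluded.

\begin{thm}\label{thm:thr}
Fix $\ka>0$ with $\ka\ge p-5$.
If $\psi\in\Psi$ satisfies $|B_\psi|\le B_1$ and $R_\psi\le R_1$ for all $\la>0$, then $\psi=1$ almost everywhere.
\end{thm}

\begin{proof}
Let $\phi=\psi-1$, and write $M,L,Q$ for the quantities in \eqref{MLQ}.
The hypotheses say that $0\le M\le2B_1$ and $2L+Q\le0$.
Define $G(\la)=E[\mu_K(\phi)]$, $F=e^\la G$ and
\begin{equation}\label{H}
H(\la)=E\Big[\frac{2\la\mu_K(\phi)}{p+2K}\Big]=\la^{-q}e^{-\la}\int_0^\la x^qF(x)\dd x.
\end{equation}
Termwise calculation gives
\begin{equation}\label{ode}
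\begin{gathered}
M=2\la e^{-\la}F'=2\la(G+G'),\qquad H'=G-H-qH/\la,\\
L=(\ka+2\la)G-(p-1)H-M=\ka G-2\la G'-(p-1)H.
\end{gathered}
\end{equation}
Thus $F$ is nondecreasing.
Since $B_1=O(1/\la)$, we have $F'=O(e^\la/\la^2)$, and hence $G=O(\la^{-2})$ as $\la\to\infty$.

Suppose first that $F\le0$ everywhere.
Then $F$ is bounded, and $F'(\la_j)\to0$ along some sequence $\la_j\to\infty$.
By \eqref{H} and \eqref{ode}, $e^\la L=O(\la)$ along this sequence.
But $\ka\mu_2(\phi^2)\la^2/2\le e^\la Q\le-2e^\la L$.
So $\mu_2(\phi^2)=0$, which is the conclusion.

Otherwise $G$ and $H$ are positive for all large $\la$, and we derive a contradiction.
Monotonicity of $F$ gives $H\le2\la G/p$.
Hence $J=2\la^2G-(p-1)\la H$ satisfies
$$
0<2\la^2G/p\le J\le2\la^2G=O(1)
$$
for large $\la$.
From \eqref{ode},
$$
J'=-\la L+(\ka-p+5)\la G+\tfrac12(p-1)(p-4)H.
$$
For $p\ge4$ the last two terms are nonnegative.
For $p=3$ their sum is $(\ka+2)\la G-H\ge0$.
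Also $-2L\ge Q\ge M^2$, by Jensen's inequality.
Therefore $J'\ge\la M^2/2$ for large $\la$.
It follows that $\int^\infty\la M^2\dd\la<\infty$ and that $G\ge\gamma/\la^2$ eventually, for some $\gamma>0$.
By \eqref{ode} and the Cauchy--Schwarz inequality, as $x\to\infty$,
$$
\frac\gamma x-O(x^{-2})\le\int_x^\infty G\dd\la-G(x)=\int_x^\infty\frac M{2\la}\dd\la
\le\frac1x\Big(\int_x^\infty\la M^2\dd\la\Big)^{1/2}=o(1/x).
$$
This is impossible.
\end{proof}

\begin{exm}
A simple estimator suffices if the bound on $\ka$ may involve the reliability ratio $\rho=2\la/(p+2\la)$.
Let $p\ge7$ and $\psi(V)=1+aS/W$, with $0<c=(m+2)a<2(p-5)$.
The bias is reduced, by Theorem \ref{thm:bias}.
With $u_k=1/\{(p+2k-2)(p+2k-4)\}$, Lemma \ref{lem:mom} gives
$$
\frac{R_\psi-R_1}{am}=E\Big[\ka u_K\Big(2+\frac c{p+2K-6}\Big)+\frac{2\la u_K}{p+2K}\Big\{\frac{c(1+2K)}{p+2K-6}-2(p-5)\Big\}\Big].
$$
Here $1+2K\le p+2K-6$.
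As $u_k$ and $1/(p+2k)$ both decrease, the inequalities of Chebyshev and Jensen yield $E[2\la u_K/(p+2K)]\ge\rho E[u_K]$.
Hence the MSE is also reduced when
$$
\frac\ka\rho\le\frac{2(p-5)-c}{2+c/(p-6)}.
$$
For $\hat\be^{BR}_1$ with $r=2$, the right side is about $5.9$ at $n=30$ and $29$ at $n=100$.
All designs in Table 4 of Tsukuma (2018) have $\ka/\rho\le4.4$.
The improvement in both criteria seen in his simulations at these sample sizes therefore holds exactly.
\end{exm}

\section{Remarks}\label{sec6}

\begin{enumerate}
\item[(i)]
Theorem \ref{thm:no} holds for each fixed pair of variances.
It thus applies to the classical estimator in the calibration model with $\tau^2=\si^2$.

\item[(ii)]
Berger, Berliner and Zaman (1982) showed that control rules behaving like $x/(\|x\|^2+c)$ are inadmissible for $c>5-p$.
Their risk is the known-variance version of $C_\psi$, and their range corresponds to $\bar a<a_0$.
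Theorem \ref{thm:gain} treats the other side of the boundary, where the term $A_\psi$ can be reduced as well.

\item[(iii)]
If the $\gamma_i$ are random and independent of the errors, the inequalities in Theorems \ref{thm:bias}(ii), \ref{thm:mse}, \ref{thm:gain} and \ref{thm:yes} carry over by conditioning.
For the bias, this uses that $B_1$ is always positive.
We make no corresponding claim for the impossibility results.

\item[(iv)]
The tuning constants in \eqref{psi} and \eqref{SR} were chosen to keep the proofs short.
The gains are strict but may be numerically very small, particularly for large $p$.
We have not studied how best to choose these constants, nor whether the resulting estimators are admissible.
\end{enumerate}

\end{document}
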